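# A DIRECT PROOF OF THE UNIQUENESS OF THE OPTIMUM QUANTIZER FOR A LOG-CONCAVE DENSITY

Claude

*Autonomous unpublished manuscript*

## Abstract

Fleischer's theorem concerns a continuous probability density p of finite second moment with (ln p)″ < 0 on the interval that supports it. It states that the mean square error of an N-level quantizer has exactly one stationary point, and that this point is the absolute minimum.

A short, self-contained proof is given here. Two stationary quantizers are compared in a single interval, where one chain of three inequalities gives a contradiction. The support may be unbounded, and the density is never differentiated. The case of equality extends the theorem to every log-concave density. The proof also applies to any error weight that vanishes continuously at zero, has a continuous positive derivative elsewhere, and has finite expectation about every point. The weight need not be convex.

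## 1. Introduction

A quantizer replaces each sample of a signal by one of N fixed values. The usual design procedures solve the necessary conditions of Lloyd [1] and Max [2] for least mean square error. In general these conditions have several solutions, and a computed solution need not be the best one. Fleischer's theorem [3] rules this out when the logarithm of the signal's density has a negative second derivative.

This paper simplifies the proof of that theorem. Section 2 fixes the notation and reviews the earlier methods. Section 3 contains the whole proof, including the existence of the minimum, and assumes no result from quantization theory. Section 4 gives two extensions by the same argument.

## 2. Preliminary Analysis

Throughout, p is a probability density that is positive on an interval (a,b), with −∞ ≤ a < b ≤ +∞, and zero elsewhere. It is called (strictly) log-concave if ln p is (strictly) concave on (a,b). Such a density is continuous on (a,b). Fleischer's hypothesis (ln p)″ < 0 implies strict log-concavity.

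An N-level quantizer consists of end-points $a=e_0<e_1<\dots<e_N=b$ and real representative values $x_1,\dots,x_N$. When p has a finite second moment, the error power

$$P=\sum_{k=1}^N\int_{e_{k-1}}^{e_k}(x-x_k)^2p(x)\,dx \tag{1}$$

is a finite function of 2N−1 variables, which range over an open set. For log-concave p its partial derivatives are

$$\frac{\partial P}{\partial x_k}=-2\int_{e_{k-1}}^{e_k}(x-x_k)p(x)\,dx,\qquad 
\frac{\partial P}{\partial e_k}=p(e_k)\left[(e_k-x_k)^2-(e_k-x_{k+1})^2\right].$$

The first can vanish only if $e_{k-1}<x_k<e_k$. The stationary points are therefore exactly the solutions of the Lloyd–Max conditions

$$\int_{e_{k-1}}^{e_k}(x-x_k)p(x)\,dx=0,\qquad k=1,\dots,N, \tag{2}$$

$$e_k=\frac{x_k+x_{k+1}}2,\qquad k=1,\dots,N-1. \tag{3}$$

Fleischer eliminates the end-points by (3) and considers (2) on the closed region $a\le x_1\le\dots\le x_N\le b$. This adds no solutions. By (2), the gaps $x_k-e_{k-1}$ and $e_k-x_k$ vanish together, and by (3), $e_k-x_k=x_{k+1}-e_k$. One zero gap would thus make every gap zero and give a = b. Formal solutions outside that region, such as one with an unused value far beyond a finite b, are not N-level quantizers.

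Earlier proofs of uniqueness follow two schemes.

The first passes from local to global information. It computes the matrix of second derivatives, proves it positive definite at every stationary point through an inequality for the row-sums, and excludes a second minimum by a topological lemma. This is the method of [3], where the proof of that lemma is deferred to another paper. See also Lamberton and Pagès [4] and, for a related problem, Jourdain and Pagès [5]. The scheme gives second-order information, but it also requires a study of the gradient on the boundary of the region.

The second scheme studies the centroid of an interval as a function of its end-points. One shows that the centroid increases with each end-point, and that translating the interval by d > 0 advances it by at most d. These facts are then carried through one of Lloyd's two iterations. Arguments of this general kind are due to Trushkin [6] and Kieffer [7], who cover log-concave densities and convex error weights, to Mease and Nair [8], and to Kazıklı et al. [9]. The scheme avoids topology, but the translation property needs its own proof, by an integral inequality or by a theorem on likelihood ratio ordering. For example, the recent elementary treatment of N = 2 by Nistor and Popescu [10] uses integration by parts and a symmetrized double integral, as Fleischer did. (The descriptions of [4] and [6]–[8] rest on recollection and secondary accounts. They are not used in the proofs.)

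The proof below is closest to the second scheme, and several of its ingredients are borrowed:

- Looking at the largest displacement is the usual way of showing that Lloyd's iteration contracts in the maximum norm.
- Inequality (4) is the classical monotone likelihood ratio property [11], which Mease and Nair [8] applied to this problem.
- An infinitesimal form of the comparison appears in the row-sum estimate of [5], where p′/p is compared with its value at a grid point.
- The existence argument is standard; see [12] and [13].

The simplification is to divide the density in an interval by its *value at the representative point*, rather than by the probability of the interval. Two instances of (2) can then be compared point by point under the integral sign. No centroid function, auxiliary integral inequality, ordering theorem, or iteration is needed.

## 3. A Direct Proof

Only one property of a strictly concave function is used: the slope of a chord decreases when the chord is moved to the right. Let p be strictly log-concave, let u < v and t ≠ 0, and suppose that u, v, u+t, v+t lie in (a,b). Then

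$$\frac1t\ln\frac{p(v+t)}{p(v)}<\frac1t\ln\frac{p(u+t)}{p(u)}.$$

The ratio at v is thus the smaller one when t > 0 and the larger one when t < 0. In both cases,

$$t\,\frac{p(v+t)}{p(v)}<t\,\frac{p(u+t)}{p(u)}. \tag{4}$$

**Theorem:** *Let p be a strictly log-concave density of finite second moment. For every N, the error power (1) has exactly one stationary point. This point is the unique absolute minimum, and hence also a strict relative minimum.*

**Proof:** *Uniqueness.* Suppose that two different quantizers satisfy (2) and (3), one with values $x_j$ and end-points $e_j$, the other with values $y_j$ and end-points $f_j$. By (3) their values differ. After exchanging the quantizers if necessary,

$$d=\max_j\,(y_j-x_j)>0.$$

Let k attain the maximum, and put $u=x_k$ and $v=y_k=u+d$.

Each inner end-point is an average of two values, and the outer end-points are common to both quantizers. Hence $f_j\le e_j+d$ for $j=0,\dots,N$. Measure each kth interval from its own representative value:

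$$(\alpha,\beta)=(e_{k-1}-u,\;e_k-u),\qquad(\alpha',\beta')=(f_{k-1}-v,\;f_k-v).$$

These limits, which may be infinite, satisfy

$$\alpha'\le\alpha<0<\beta'\le\beta .$$

Consequently,

$$0=\int_{\alpha'}^{\beta'}t\,\frac{p(v+t)}{p(v)}\,dt
\;\le\;\int_{\alpha}^{\beta'}t\,\frac{p(v+t)}{p(v)}\,dt
\;<\;\int_{\alpha}^{\beta'}t\,\frac{p(u+t)}{p(u)}\,dt
\;\le\;\int_{\alpha}^{\beta}t\,\frac{p(u+t)}{p(u)}\,dt=0. \tag{5}$$

The two equalities are (2). The first inequality discards a range of negative t, and the last adds a range of positive t. The middle one is (4), which applies because, for α < t < β′, the points u+t and v+t lie in the respective kth intervals. Since (5) is impossible, there is at most one stationary point.

*Existence.* Consider

$$D(x_1,\dots,x_N)=\int_a^b\min_k\,(x-x_k)^2\,p(x)\,dx \tag{6}$$

on the compact cube $[a,b]^N$. Infinite ends are included, and an infinite value is at infinite distance from every x. By Fatou's lemma D is lower semicontinuous, so it attains its minimum, which is finite.

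No value in a minimizing set is infinite or repeated. Otherwise, moving that value to an unused point c of (a,b) would raise the integrand nowhere and would lower it near c. The minimizing values, taken in increasing order with the end-points (3), therefore form a quantizer with P = min D.

Every quantizer has P ≥ min D, since neither moving its values to the nearest points of [a,b] nor assigning each x to the nearest value can increase the error. Thus P attains an absolute minimum. Its domain is open, so every absolute minimum is stationary, and by the first part there is only one. Q.E.D.

## 4. Consequences of the Proof

Strict concavity was used only for the middle sign in (5). Examining the case of equality removes this hypothesis and recovers the mean square case of the theorem of Trushkin and Kieffer.

**Theorem:** *The conclusion of Section 3 holds for every log-concave density of finite second moment.*

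**Proof:** The existence argument is unchanged. If there are two stationary points, then (4) and (5) hold with ≤ in place of <, so every step of (5) is an equality. For every index k with $y_k-x_k=d$, it follows that:

(i) α′ = α and β′ = β, since the integrands do not vanish on the discarded and added ranges;

(ii) $p(x+d)/p(x)$ is constant on $(e_{k-1},e_k)$, since the two middle integrands are continuous and ordered, and have equal integrals.

Statement (i) says that $f_{k-1}=e_{k-1}+d$ and $f_k=e_k+d$. By (3), each index adjacent to k also has displacement d. Hence (i) and (ii) hold for all k.

Taking k = 1 and k = N in (i) gives a = a+d and b = b+d, so (a,b) is the whole line. By (ii) and continuity, $p(x+d)=Cp(x)$ for all x, with a single constant C. Integration gives C = 1. But a probability density cannot be periodic. Q.E.D.

The factor t in (4) and (5) entered only through its sign. The square in (1) may therefore be replaced by a much more general weight. The theorems of [6] and [7] assume a convex weight, which is unnecessary here.

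**Theorem:** *Let p be a log-concave density. Let w be continuous on [0,∞), with w(0) = 0 and with a continuous positive derivative on (0,∞). Suppose that $\int w(|x-c|)p(x)\,dx<\infty$ for every real c. Then, for every N,*

$$P_w=\sum_{k=1}^N\int_{e_{k-1}}^{e_k}w(|x-x_k|)\,p(x)\,dx \tag{7}$$

*has exactly one stationary point, and this point is its unique absolute minimum.*

**Proof:** Put $\psi(t)=(\operatorname{sgn}t)\,w'(|t|)$ for t ≠ 0, so that ψ(t) has the sign of t. Differentiation under the integral sign, justified in the Appendix, shows that $\partial P_w/\partial x_k=0$ is equivalent to

$$\int_{e_{k-1}}^{e_k}\psi(x-x_k)\,p(x)\,dx=0. \tag{8}$$

This forces $e_{k-1}<x_k<e_k$. When (8) holds for all k,

$$\frac{\partial P_w}{\partial e_k}=p(e_k)\,[\,w(e_k-x_k)-w(x_{k+1}-e_k)\,],$$

which vanishes exactly when (3) holds, because w is strictly increasing.

Now replace the factor t by ψ(t) in the weak forms of (4) and (5), and use (8) in place of (2). Every step of (5) is again an equality. Since ψ is continuous and nonzero away from t = 0, statements (i) and (ii) follow, and with them the same contradiction.

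For existence, replace the square in (6) by $w(|x-x_k|)$, with $w(\infty)=\lim_{s\to\infty}w(s)$. The argument of Section 3 used only that the weight is nonnegative, continuous and strictly increasing, and has finite expectation. It therefore applies unchanged. Q.E.D.

## 5. Examples

For the standard Gaussian density,

$$\frac{p(u+t)}{p(u)}=e^{-ut-t^2/2},$$

and (4) can be read off directly.

The Rayleigh density has $(\ln p)''=-x^{-2}-\sigma^{-2}<0$. The χ² density with n > 2 degrees of freedom has $(\ln p)''=-(n/2-1)x^{-2}<0$. Both fall under Section 3, with no truncation of the support.

The Laplacian density is log-concave, but not strictly so. It is treated in [3] as a limit of strictly log-concave densities, although uniqueness need not in general survive a limit. The first theorem of Section 4 covers it directly, along with the exponential and uniform densities.

For each of these densities, the second theorem of Section 4 applies to $w(s)=s^r$ for every r > 0, including the nonconvex range r < 1. It also applies to $w(s)=\ln(1+s)$ and to the bounded weight $w(s)=s^2/(1+s^2)$.

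## 6. Summary

Uniqueness in Fleischer's theorem has been reduced to the single chain (5). At the index where one stationary quantizer is furthest to the right of another, its interval extends no less far to the left of its representative value, and no further to the right. Strict log-concavity tilts its weight to the left as well. The two intervals therefore cannot both balance at their representative values.

The case of equality gives the theorem for all log-concave densities. Since only the sign of the error weight's derivative matters, the same proof covers the increasing weights of Section 4, whether or not they are convex.

## Appendix

### On the Differentiation of a General Error Criterion

The following fact is needed only for the second theorem of Section 4.

**Lemma:** *Let p, w and ψ be as in that theorem and its proof. Let q equal p on a subinterval of (a,b) and zero elsewhere. Then $H(c)=\int w(|x-c|)\,q(x)\,dx$ has derivative −h(c), where*

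$$h(c)=\int\psi(t)\,q(c+t)\,dt, \tag{A1}$$

*and this integral converges absolutely.*

**Proof:** A concave function lies below an affine one, so p is bounded on bounded sets. Being log-concave and integrable, p is also nonincreasing on [T,∞) for some T > 0.

Fix R > 0. For |c| ≤ R and t ≥ T+R we have $q(c+t)\le p(t-R)$. For every integer n ≥ T+R+1,

$$\int_n^{n+1}w'(t)\,p(t-R)\,dt\;\le\;w(n+1)\,p(n-R)\;\le\;\int_{n-1}^{n}w(t+2)\,p(t-R)\,dt. \tag{A2}$$

The right-hand sides have a finite sum, by the hypothesis on w. The left tail is treated symmetrically, and ψ is integrable on bounded sets. Hence the integrand of (A1) is bounded in absolute value by one integrable function for all |c| ≤ R. Since q has at most two discontinuities, dominated convergence shows that h is continuous.

Finally, multiply the identity

$$w(|x-c_2|)-w(|x-c_1|)=-\int_{c_1}^{c_2}\psi(x-c)\,dc$$

by q(x) and integrate over x. The same bound justifies Fubini's theorem, which gives

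$$H(c_2)-H(c_1)=-\int_{c_1}^{c_2}h(c)\,dc.$$

Thus H′ = −h. Q.E.D.
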